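# A Sharp Connectivity Threshold for Ferro's Minimax Inequality in the Pareto Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferro asked how far convexity in the minimizing variable can be relaxed in his vector minimax inequality. We consider continuous mappings on compact sets which are cone-quasiconcave in the maximizing variable and satisfy Ferro's condition (H). For values in an ordered space of dimension $n\ge2$, we prove the inequality when all nonempty finite intersections of sublevel sets are acyclic up to degree $n-2$. For the Pareto order and every $n\ge3$, we construct a mapping on two polytopes, concave in the maximizing variable, for which these intersections are $(n-3)$-connected and the inequality fails. In this class, therefore, connectedness suffices for two criteria but not for three. In contrast, for mappings that are cone-quasiconvex in the minimizing variable, connected intersections of superlevel sets suffice in every dimension.

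**Keywords:** Vector minimax inequality, weakly maximal point, connectedness, acyclic set, cone-quasiconcavity.

## 1 INTRODUCTION

In what follows, $V$ is a real Hausdorff topological vector space ordered by a closed pointed convex cone $S$, and $k$ is a fixed interior point of $S$. We write $y\le y'$ if $y'-y\in S$, and $y\ll y'$ if $y'-y\in\operatorname{int}S$. The spaces $X_0$ and $Z_0$ are nonempty, compact and Hausdorff, and $f:X_0\times Z_0\to V$ is continuous. When $X_0$ or $Z_0$ is called convex, it is understood to lie in a real Hausdorff topological vector space.

**Definition 1.1** For $A\subset V$, $\operatorname{Min}A$ and $\operatorname{Max}A$ are the sets of minimal and maximal elements of $A$ for $\le$. A point $y\in A$ belongs to $\operatorname{Min}_WA$ if no $y'\in A$ satisfies $y'\ll y$, and to $\operatorname{Max}_WA$ if no $y'\in A$ satisfies $y'\gg y$. We call $(x,z)$ a *weakly maximal pair* if $f(x,z)\in\operatorname{Max}_Wf(X_0,z)$.

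**Definition 1.2** A mapping $h$ from a convex set to $V$ is

(i) *$S$-quasiconcave* if $\{x:h(x)\ge a\}$ is convex for all $a\in V$, and *$S$-quasiconvex* if $-h$ is $S$-quasiconcave;

(ii) *properly $S$-quasiconcave* if, whenever $x\in[x_1,x_2]$, either $h(x)\ge h(x_1)$ or $h(x)\ge h(x_2)$.

Both $S$-concave and properly $S$-quasiconcave mappings are $S$-quasiconcave.

**Definition 1.3** (i) A *sublevel intersection* of $f$ is a nonempty intersection of finitely many sets $\{z\in Z_0:f(x_i,z)\le a_i\}$, where $x_i\in X_0$ and $a_i\in V$. A *superlevel intersection* is defined likewise from sets $\{x\in X_0:f(x,z_i)\ge a_i\}$.

(ii) A nonempty compact space is *$q$-acyclic* if its reduced Čech cohomology with rational coefficients vanishes in degrees $0,\dots,q$.

Thus $0$-acyclic means connected, and every $q$-connected compact polyhedron is $q$-acyclic.

For real-valued $f$, the equality
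$$\max_{x\in X_0}\min_{z\in Z_0}f(x,z)=\min_{z\in Z_0}\max_{x\in X_0}f(x,z)\tag{1}$$
holds as soon as all sublevel and superlevel intersections are connected. This is due to König [9], following Wu [18] and Tuy [17]; see also [8, 13]. A vector counterpart of (1) is Ferro's inequality
$$\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_Wf(x,Z_0)\subset\operatorname{Min}\bigcup_{z\in Z_0}\operatorname{Max}_Wf(X_0,z)+S,\tag{2}$$
which is studied under the condition
$$\operatorname{Max}\bigcup_{x'\in X_0}\operatorname{Min}_Wf(x',Z_0)\subset\operatorname{Min}_Wf(x,Z_0)+S\quad\text{for all }x\in X_0.\tag{H}$$
Ferro [6, 7] obtained (2) on convex sets when $f(\cdot,z)$ is properly $S$-quasiconcave and $f(x,\cdot)$ is $S$-convex, and he asked whether the latter assumption can be relaxed. Li, Chen, Teo and Yang [10, Corollary 3.1] replaced it by Tanaka's natural $S$-quasiconvexity [16], which implies $S$-quasiconvexity. Related inequalities without linear structure, or under other generalized convexity assumptions, appear in [3, 11, 12].

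Here we determine how much connectivity can take the place of convexity in $z$, assuming (H) and the $S$-quasiconcavity of $f(\cdot,z)$. If $\dim V=n\ge2$, then $(n-2)$-acyclic sublevel intersections suffice, whatever the cone and whatever the dimensions of $X_0$ and $Z_0$ (Theorem 3.1). For $S=\mathbb R^n_+$ and $n\ge3$, $(n-3)$-connected ones do not suffice (Theorem 3.2). We know of no earlier minimax theorem in which the required connectivity is governed by the number of criteria. Theorem 3.3 completes the picture: either of the two convexity assumptions in [10, Corollary 3.1] can be replaced by connectedness if the other is kept.

We shall use the following standard fact.

**Lemma 1.1** (see [10, Lemma 1.2]) *If $A\subset V$ is nonempty and compact, then $A\subset\operatorname{Min}A+S$ and $A\subset\operatorname{Max}A-S$.*

**Remark 1.1** Let $Q$ be the set of $\alpha\in V$ such that for every $x\in X_0$ there is a $z\in Z_0$ with $f(x,z)\le\alpha$. By Lemma 1.1, (H) says that the left side of (2) lies in $Q$. Our positive results prove
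$$Q\subset\operatorname{Min}\bigcup_{z\in Z_0}\operatorname{Max}_Wf(X_0,z)+S,\tag{3}$$
which gives (2) whenever (H) holds.

The pairs that are not weakly maximal form the union of the open sets
$$U(x',\delta)=\{(x,z):f(x',z)\gg f(x,z)+\delta k\},\qquad x'\in X_0,\ \delta>0.$$
Hence the weakly maximal pairs form a compact set. By Lemma 1.1, $\alpha$ lies in the right side of (3) if and only if $f(x,z)\le\alpha$ for some weakly maximal pair. Moreover, a compact set containing no weakly maximal pair is covered by finitely many sets $U(x_i,\delta)$ with a common $\delta$.

Section 2 collects the tools, including a selection result for half-spaces. Section 3 contains the minimax theorems and the example.

## 2 LEVEL SETS AND EXTREME FUNCTIONALS

Let $\mathcal L$ be the class of nonempty intersections of arbitrary families of sets $\{z:f(x,z)\le a\}$. It contains $Z_0$. Each member of $\mathcal L$ is the intersection of a downward directed family of sublevel intersections. By continuity of Čech cohomology, if all sublevel intersections are $q$-acyclic, then so are all members of $\mathcal L$.

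**Definition 2.1** We denote by $E$ the set of extreme points of the weak\* compact convex set $\{\ell\in V^*:\ell\ge0\text{ on }S,\ \ell(k)=1\}$, and by $\xi(y)=\min\{t:y\le tk\}$ the Gerstewitz function.

The function $\xi$ is continuous and monotone. The Hahn–Banach and Krein–Milman theorems give $\xi(y)=\max_{\ell\in E}\ell(y)$. The next lemma is essentially due to Benoist, Borwein and Popovici [1].

**Lemma 2.1** *Let $\ell\in E$.*

(i) *If $K\subset V$ is nonempty and compact and $t>\max_K\ell$, then $K\subset a-S$ for some $a$ with $\ell(a)<t$.*

(ii) *If $y\ge a$ for every common lower bound $a$ of $y_1$ and $y_2$, then $\ell(y)\ge\min\{\ell(y_1),\ell(y_2)\}$. In particular, $\ell\circ h$ is quasiconcave whenever $h$ is $S$-quasiconcave.*

(iii) *Each nonempty set $\{z:\ell(f(x,z))\le t\}$ belongs to $\mathcal L$.*

**Proof.** First let $K=\{y_1,y_2\}$. If (i) fails, the affine set $\{(a-y_1,a-y_2,t-\ell(a)):a\in V\}$ misses the open convex cone $\operatorname{int}S\times\operatorname{int}S\times(0,\infty)$. So there is a nonzero continuous functional $(p_1,p_2,c)$, with $p_i\ge0$ on $S$ and $c\ge0$, such that
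$$p_1(a-y_1)+p_2(a-y_2)+c(t-\ell(a))\le0\quad\text{for all }a\in V.$$
This forces $p_1+p_2=c\ell$, and then $c>0$. By extremality, $p_i=c_i\ell$ with $c_i\ge0$ and $c_1+c_2=c$. The left side now equals $\sum_ic_i(t-\ell(y_i))>0$, a contradiction.

Induction gives (i) for finite sets. A compact $K$ is covered by finitely many sets $y_i+\varepsilon k-\operatorname{int}S$, where $y_i\in K$ and $0<\varepsilon<t-\max_K\ell$, so (i) follows in general.

For (ii), apply (i) to $\{-y_1,-y_2\}$. For (iii), apply (i) to $\{y\in f(x,Z_0):\ell(y)\le t\}$ and to each level $t'>t$. □

The following is the scalar connectedness theorem (cf. [9, 17]) in the form that we need.

**Lemma 2.2** *Suppose that all sublevel intersections are connected. Let $P$ be a nonempty compact convex set, and let $h:P\times Z_0\to\mathbb R$ be continuous and quasiconcave in its first variable. Let $K\in\mathcal L$ and $\eta\in\mathbb R$. If each set $\{z:h(x,z)\le\eta\}$, $x\in P$, belongs to $\mathcal L$ and meets $K$, then some $z\in K$ satisfies $h(x,z)\le\eta$ for all $x\in P$.*

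**Proof.** Put $D(x)=\{z\in K:h(x,z)\le\eta\}$, and suppose that $D(x_1)\cap D(x_2)=\emptyset$. For $x\in[x_1,x_2]$, the connected set $D(x)$ lies in $D(x_1)\cup D(x_2)$, so it meets exactly one of these two sets. The sets $\{x\in[x_1,x_2]:D(x)\cap D(x_i)\ne\emptyset\}$, $i=1,2$, are then closed, nonempty and complementary, which is impossible.

Thus any two of the sets $D(x)$ meet, and the hypotheses remain valid with $D(x_1)$ in place of $K$. Repeating this step gives the finite intersection property, and compactness finishes the proof. □

**Proposition 2.1** *Suppose that $X_0$ is convex, each $f(\cdot,z)$ is $S$-quasiconcave, all sublevel intersections are connected, and $0\in Q$. Let $P\subset X_0$ be a polytope, identified with a polytope in $\mathbb R^d$. Let $\ell_1,\dots,\ell_m\in E$ and $\varepsilon>0$. Then there are continuous maps $u_1,\dots,u_m:P\to\mathbb R^d$ and a set-valued map $x\mapsto Z(x)\in\mathcal L$ on $P$, with closed graph, such that*
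$$z\in Z(x),\quad x'\in P,\quad\ell_j(f(x',z))>\varepsilon\quad\Longrightarrow\quad\langle u_j(x),x'-x\rangle>1.\tag{4}$$

**Proof.** Write $g_j=\ell_j\circ f$. For $x\in P$ and $u\in\mathbb R^d$, put
$$H(x,u)=\{x'\in P:\langle u,x'-x\rangle\le1\},\qquad G_j(x,u,z)=\max_{x'\in H(x,u)}g_j(x',z).$$
The point $x$ satisfies the defining inequality strictly, so $H$ is a continuous set-valued map. Hence $G_j$ is continuous.

We choose $u_1,\dots,u_m$ successively so that, at stage $j$, every $x\in P$ admits a $z$ with
$$G_i(x,u_i(x),z)<\varepsilon\quad(i\le j),\qquad g_i(x,z)<\varepsilon\quad(i>j).\tag{5}$$
For $j=0$ this holds because $0\in Q$. Suppose that stage $j-1$ is complete. Let $D(x)$ be the set of $u\in\mathbb R^d$ for which (5) has a solution $z$ when $u_j(x)$ is replaced by $u$. For fixed $u$, the set $\{x:u\in D(x)\}$ is open.

To see that $D(x)\ne\emptyset$, take $z$ from stage $j-1$. The set $\{x'\in P:g_j(x',z)\ge\varepsilon\}$ is compact and convex and does not contain $x$. So some $u$ satisfies $\langle u,x'-x\rangle>1$ on this set, and then $u\in D(x)$.

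To see that $D(x)$ is convex, take $u,u'\in D(x)$ with corresponding points $z,z'$, and let $u''\in[u,u']$. Choose $\eta<\varepsilon$ that bounds all the left sides in (5) for both $(u,z)$ and $(u',z')$. The set
$$K=\{\zeta\in Z_0:G_i(x,u_i(x),\zeta)\le\eta\ \ (i<j),\quad g_i(x,\zeta)\le\eta\ \ (i>j)\}$$
contains $z$ and $z'$, and it belongs to $\mathcal L$ by Lemma 2.1(iii). Since $H(x,u'')\subset H(x,u)\cup H(x,u')$, each $x'\in H(x,u'')$ satisfies $g_j(x',z)\le\eta$ or $g_j(x',z')\le\eta$. Lemma 2.2, applied on $H(x,u'')$, gives $z''\in K$ with $G_j(x,u'',z'')\le\eta$. Thus $u''\in D(x)$.

A partition of unity, as in Browder [2], now gives a continuous $u_j$ with $u_j(x)\in D(x)$. This completes stage $j$. Finally, put
$$Z(x)=\{z:G_j(x,u_j(x),z)\le\varepsilon\text{ for all }j\}.$$
This set is nonempty by (5) and belongs to $\mathcal L$ by Lemma 2.1(iii). The graph is closed, and (4) holds by the definition of $G_j$. □

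The last lemma is a special case of Dold's fixed point transfer [5]. All cohomology has rational coefficients.

**Lemma 2.3** *Let $\Sigma$ be a sphere, let $P\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Phi:\Sigma\times P\to P$ be continuous. Put $F=\{(v,x):\Phi(v,x)=x\}$. Then the projection $F\to\Sigma$ induces an injection in Čech cohomology.*

**Proof.** We may assume $d\ge1$. Take a closed ball $D$, centred at $0$, with $P$ in its interior. Extend $\Phi$ to $M=\Sigma\times D$ by means of the nearest-point retraction onto $P$. This does not change $F$.

The map $(v,x)\mapsto x-\Phi(v,x)$ pulls a generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$ back to a class $\tau\in H^d(M,M\setminus F)$. The homotopy $x-s\Phi(v,x)$, $0\le s\le1$, shows that $\tau$ restricts to $1\times\gamma$ in $H^d(M,\Sigma\times\partial D)$, where $\gamma$ generates $H^d(D,\partial D)$.

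Suppose that $\omega\in H^q(\Sigma)$ pulls back to zero on $F$. Then $\omega\times1$ vanishes on an open neighborhood $N$ of $F$ in $M$, so it lifts to a class $\omega'\in H^q(M,N)$. The product $\omega'\smile\tau$ lies in $H^{q+d}(M,N\cup(M\setminus F))=0$. Its restriction to $(M,\Sigma\times\partial D)$ is $\omega\times\gamma$. By the Künneth formula, $\omega=0$. □

## 3 MINIMAX THEOREMS AND THEIR SHARPNESS

We use two classical results on mappings with acyclic fibres.

- A continuous surjection between compact Hausdorff spaces with $q$-acyclic fibres induces an injection on Čech cohomology in degree $q+1$ (Vietoris–Begle; see [15, Theorem 6.9.15]).
- A continuous surjection between connected compact polyhedra whose fibres are contractible polyhedra is a homotopy equivalence (Smale [14], together with Whitehead's theorem).

**Theorem 3.1** *Let $\dim V=n\ge2$, and assume that*

(i) *$X_0$ is convex and $f(\cdot,z)$ is $S$-quasiconcave for every $z\in Z_0$;*

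(ii) *every sublevel intersection of $f$ is $(n-2)$-acyclic.*

*Then (3) holds. In particular, (H) implies (2).*

**Proof.** Suppose that (3) fails. After a translation, $0\in Q$ and the compact set $\Gamma=\{(x,z):f(x,z)\le0\}$ contains no weakly maximal pair.

*Step 1: a continuous reply to $z$.* Cover $\Gamma$ by sets $U(x_1,\delta),\dots,U(x_N,\delta)$ as in Remark 1.1. Take a partition of unity $\beta_0,\dots,\beta_N$ on $X_0\times Z_0$, with $\beta_0$ supported outside $\Gamma$ and $\beta_i$ supported in $U(x_i,\delta)$ for $i\ge1$. Put
$$T(x,z)=\beta_0(x,z)x+\sum_{i=1}^N\beta_i(x,z)x_i.$$
By (i), $f(T(x,z),z)\ge f(x,z)$ everywhere, and $f(T(x,z),z)\ge f(x,z)+\delta k$ on $\Gamma$.

Define $\sigma_0(z)=x_1$ and $\sigma_{r+1}(z)=T(\sigma_r(z),z)$. These are continuous maps into the polytope $P=\operatorname{co}\{x_1,\dots,x_N\}$. If $(\sigma_r(z),z)\in\Gamma$, then all the earlier pairs lie in $\Gamma$ too, and so $f(x_1,z)+r\delta k\le0$. For large $r$ this fails for every $z$, because $\xi(f(x_1,\cdot))$ is bounded. Hence there is a continuous $\sigma:Z_0\to P$ such that
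$$y(z):=f(\sigma(z),z)\notin-S\quad\text{for all }z\in Z_0.$$

*Step 2: a family of fixed point problems.* Fix a Euclidean norm on $V$, with unit sphere $\Sigma$, and let $w(z)=y(z)/|y(z)|$. The open sets $\{z:\ell(w(z))>0\}$, $\ell\in E$, cover $Z_0$. So there are $\ell_1,\dots,\ell_m\in E$ and $c>0$ such that $\max_j\ell_j(w(z))>c$ for all $z$.

Apply Proposition 2.1 with $\varepsilon=c\min_z|y(z)|$. For $v\in\Sigma$ and $x\in P$, put
$$u(v,x)=\sum_{j=1}^m\max\{\ell_j(v)-c,0\}\,u_j(x).$$
Let $\Phi(v,x)$ be the point of $P$ nearest to $x+u(v,x)$, and let $F$ be as in Lemma 2.3. For $(v,x)\in F$ we have
$$\langle u(v,x),x'-x\rangle\le0\quad\text{for all }x'\in P.\tag{6}$$

Consider the compact space
$$\Omega=\{(v,x,z):(v,x)\in F,\ z\in Z(x)\}.$$
By (ii), the projection $\Omega\to F$ is a surjection with $(n-2)$-acyclic fibres. By the Vietoris–Begle theorem and Lemma 2.3, the map $p:\Omega\to\Sigma$, $p(v,x,z)=v$, induces an injection on $H^{n-1}(\Sigma)\ne0$. Therefore $p$ is not null-homotopic.

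*Step 3: the contradiction.* We claim that $w(z)\ne v$ for all $(v,x,z)\in\Omega$. If $w(z)=v$, then $\ell_j(v)>c$ for at least one $j$. Each such $j$ satisfies $\ell_j(y(z))>\varepsilon$, so $\langle u_j(x),\sigma(z)-x\rangle>1$ by (4). Hence $\langle u(v,x),\sigma(z)-x\rangle>0$, contrary to (6).

It follows that $(1-s)w(z)-sv\ne0$ on $\Omega$ for $0\le s\le1$. After normalization, this is a homotopy between $(v,x,z)\mapsto w(z)$ and $-p$. The first map omits the point $-k/|k|$, so it is null-homotopic. Then so is $p$, which contradicts Step 2. □

**Remark 3.1** The use of contractible sets to obtain saddle points through fixed point theory goes back to Debreu [4]. In Theorem 3.1 nothing is assumed in degrees above $n-2$. This is possible because Proposition 2.1 needs only connectedness, after which the remaining obstruction is carried by the unit sphere of $V$. For $n=2$, condition (ii) is exactly the connectedness assumption of the scalar theory.

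**Theorem 3.2** *Let $n\ge3$, $V=\mathbb R^n$ and $S=\mathbb R^n_+$. Let*
$$X_0=\Delta=\Big\{x\in\mathbb R^n_+:\sum_jx_j=1\Big\},\qquad Z_0=\Delta\times[-1,2]^n.$$
*There is a continuous $f:X_0\times Z_0\to\mathbb R^n$ with the following properties:*

(i) *each component of $f(\cdot,z)$ is concave, for every $z\in Z_0$;*

(ii) *every sublevel intersection is contractible or homotopy equivalent to the $(n-2)$-sphere, and hence is $(n-3)$-connected and $(n-3)$-acyclic;*

(iii) *the left side of (2) equals $\Delta$, and (H) holds;*

(iv) *no point in the relative interior of $\Delta$ belongs to the right side of (2).*

**Proof.** Write points of $Z_0$ as $z=(t,r)$, and let
$$Y=\{(t,r)\in Z_0:\ r_j=2\text{ whenever }t_j>0,\ \text{ and }\min_jr_j\le0\}.$$
This is a finite union of polytopes. If $(t,r)\in Y$, then some $t_j$ vanishes, so $t$ lies in the relative boundary $\partial\Delta$. Define $g:\Delta\times Y\to\mathbb R^n$ by
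$$g_j(x,t,r)=\begin{cases}\min\{x_j,\ \langle t,x\rangle-1+r_j\},&r_j\ge0,\\ \langle t,x\rangle-1-r_j,&r_j\le0.\end{cases}\tag{7}$$
Since $x_j$ and $\langle t,x\rangle$ lie in $[0,1]$, the two formulas agree at $r_j=0$. So $g_j$ is continuous, and it is concave in $x$. From (7) we also read off that

(a) $\langle t,x\rangle-1\le g_j\le1$, and $g_j$ does not increase as $r_j$ moves toward $0$;

(b) $g_j=x_j$ if $r_j=2$, and in particular if $t_j>0$;

(c) $g_j>x_j$ implies $\langle t,x\rangle>x_j$.

For $t\in\partial\Delta$, define $r(t)$ by $r(t)_j=2$ if $t_j>0$ and $r(t)_j=0$ otherwise. Then $(t,r(t))\in Y$.

We now extend $g$ to $Z_0$. Triangulate $Z_0$ so that $Y$ is a full subcomplex. Let $\rho(z)$ be the sum of the barycentric coordinates of $z$ at the vertices outside $Y$, so that $Y=\rho^{-1}(0)$. If $\rho(z)<1$, deleting these coordinates and normalizing gives a point $\theta(z)\in Y$. The map $\theta$ is a continuous retraction of $\{\rho<1\}$ onto $Y$. Along the segment from $z$ to $\theta(z)$, the map $\theta$ is constant and $\rho$ does not increase. With $\mathbf 1=(1,\dots,1)$, set
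$$f(x,z)=(1-\rho(z))\,g(x,\theta(z))+2\rho(z)\mathbf 1,\tag{8}$$
where $f(x,z)=2\cdot\mathbf 1$ if $\rho(z)=1$. Since $g$ is bounded, $f$ is continuous. Property (i) is clear.

*Proof of (ii).* Let
$$L=\{z\in Z_0:f(x^\nu,z)\le a^\nu,\ \nu=1,\dots,N\}$$
be nonempty. If $L$ contains a point with $\rho=1$, then $L=Z_0$, because $f\le2\cdot\mathbf 1$. Otherwise, by (a) and (8), the segments from $z$ to $\theta(z)$ give a deformation retraction of $L$ onto $K=L\cap Y$. The set $K$ is a compact polyhedron, since each $g(x^\nu,\cdot)$ is piecewise linear. Put
$$J=\{j:x^\nu_j\le a^\nu_j\text{ for all }\nu\},\qquad C=\{t\in\Delta:\langle t,x^\nu\rangle-1\le a^\nu_j\text{ for all }\nu,j\},$$
and let $\pi(t,r)=t$. Then
$$\pi(K)=\{t\in C\cap\partial\Delta:t_j=0\text{ for all }j\notin J\}.\tag{9}$$
Indeed, the inclusion from left to right follows from (a) and (b). Conversely, if $t$ lies in the right side, then $(t,r(t))\in K$.

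If $J\ne\{1,\dots,n\}$, then (9) is the intersection of $C$ with a proper face of $\Delta$, so it is convex. If $J=\{1,\dots,n\}$, then all $a^\nu_j$ are nonnegative, so $C=\Delta$ and $\pi(K)=\partial\Delta$.

The fibre of $K$ over $t$ is star-shaped about $(t,r(t))$. Indeed, moving toward this point shrinks the coordinates $r_j$ with $t_j=0$ toward $0$. This preserves membership of $Y$ and, by (a), increases no $g_j$. In particular $K$ is connected, and by Smale's theorem it is homotopy equivalent to $\pi(K)$. This proves (ii).

*Proof of (iii).* Fix $x\in\Delta$. Let $e_j$ be the $j$th vertex of $\Delta$, and put $m^j=g(x,e_j,r(e_j))$. The $j$th coordinate of $m^j$ is $x_j$, and all its other coordinates equal $x_j-1$.

Suppose that $f(x,z)\in\operatorname{Min}_Wf(x,Z_0)$. By (a) and (8), $z=(t,r)\in Y$. If $g_j(x,z)>x_j$ for some $j$, then (a) and (c) give $g(x,z)\gg m^j$, which is impossible. Hence $f(x,z)\le x$.

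The point $x$ itself belongs to $f(x,Z_0)$. To see this, choose $i$ with $x_i$ minimal and any $j\ne i$. Take $t=e_j$, $r_i=x_j-x_i-1\in[-1,0]$, and $r_l=2$ for $l\ne i$. Then $(t,r)\in Y$ and $g(x,t,r)=x$. By (b) and (8), no value $f(x,z)$ satisfies $f(x,z)\ll x$, so $x$ is weakly minimal. We have shown that
$$\Delta\subset\bigcup_{x\in\Delta}\operatorname{Min}_Wf(x,Z_0)\subset\Delta-S.$$
Distinct points of $\Delta$ are incomparable, so the left side of (2) equals $\Delta$.

Given $\alpha,x\in\Delta$, there is a $j$ with $x_j\le\alpha_j$, and then $m^j\le\alpha$. Thus $\Delta\subset Q$, which is (H).

*Proof of (iv).* Let $\alpha\in\Delta$ have positive coordinates, and suppose that $f(x,z)\le\alpha$. Then $\rho(z)<1$. Write $\theta(z)=(t,r)$ and $y=g(x,t,r)$, so that $y\le f(x,z)\le\alpha$.

The set $I=\{j:r_j>0\}$ omits at least one index, so $\sum_{j\in I}\alpha_j<1$. Choose $x'\in\Delta$ with $x'_j>\alpha_j$ for all $j\in I$. If $t_j>0$, then $j\in I$ and $x_j=y_j\le\alpha_j<x'_j$. Consequently $\langle t,x'\rangle>\langle t,x\rangle$.

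For $j\notin I$, this gives $g_j(x',t,r)>y_j$ by (7). For $j\in I$, both terms of the minimum that defines $g_j(x',t,r)$ exceed $y_j$. Hence $f(x',z)\gg f(x,z)$, and $(x,z)$ is not a weakly maximal pair. Property (iv) now follows from Remark 1.1. □

**Corollary 3.1** *Let $q\ge0$ be an integer. Consider all continuous $f$ such that $X_0$ is convex, each $f(\cdot,z)$ is $S$-quasiconcave, (H) holds, and all sublevel intersections are $q$-acyclic.*

(i) *For $V=\mathbb R^n$, $S=\mathbb R^n_+$ and $n\ge2$, inequality (2) holds for all such $f$ if and only if $q\ge n-2$.*

(ii) *For $V=\ell^\infty$ with its usual cone, (2) fails for some such $f$, whatever the value of $q$.*

*Both statements remain true if $Z_0$ is required to be convex and $f(\cdot,z)$ to be $S$-concave.*

**Proof.** Part (i) combines Theorems 3.1 and 3.2. For (ii), take $n=q+3$ and compose the mapping of Theorem 3.2 with $y\mapsto(y_1,\dots,y_n,y_n,y_n,\dots)$. This linear embedding preserves and reflects both $\le$ and $\ll$, and it leaves the family of sublevel intersections unchanged. □

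In the two situations below, the number of criteria plays no role.

**Theorem 3.3** *Let $V$ have arbitrary dimension. Then (3) holds under either of the following assumptions:*

(i) *$X_0$ is convex, each $f(\cdot,z)$ is properly $S$-quasiconcave, and all sublevel intersections are connected;*

(ii) *$Z_0$ is convex, each $f(x,\cdot)$ is $S$-quasiconvex, and all superlevel intersections are connected.*

**Proof.** After a translation, it suffices to find a weakly maximal pair with $f(x,z)\le0$ when $0\in Q$.

Under (i), we scalarize as in [10]. The function $\xi\circ f$ is quasiconcave in $x$, so Lemma 2.2 gives a $z$ with $f(X_0,z)\subset-S$. Any weakly maximal pair with this $z$ will do.

Assume (ii), and suppose that there is no such pair. By compactness, there is a $c>0$ with $\xi\circ f>c$ on all weakly maximal pairs. Put $B(x)=\{z:f(x,z)\le ck\}$. By Remark 1.1, there is a $\delta>0$ such that
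$$z\in B(x)\quad\Longrightarrow\quad f(x',z)\ge f(x,z)+2\delta k\ \text{ for some }x'\in X_0.\tag{10}$$

The open sets $\{x:\xi(f(x,z))<c\}$, $z\in Z_0$, cover $X_0$. So some polytope in $Z_0$ meets every $B(x)$. By Zorn's lemma, it contains a minimal compact convex set $C$ with this property. The set $C$ is not a single point, because every $z$ belongs to a weakly maximal pair.

Cut off a small relatively open cap $O$ of $C$ around an exposed point, so that $C\setminus O$ is nonempty, compact and convex. Since $X_0$ is compact and $|\ell(y)|\le\max\{\xi(y),\xi(-y)\}$ for $\ell\in E$, we can take $O$ so small that
$$|\ell(f(u,z))-\ell(f(u,z'))|<\delta\qquad(u\in X_0,\ z,z'\in O,\ \ell\in E).\tag{11}$$
By minimality of $C$, there is an $x$ for which the nonempty compact set $D=B(x)\cap C$ lies in $O$. Take $z_1\in D$, and choose $x'$ for $(x,z_1)$ by (10). For $u\in X_0$, define
$$I=\{\ell\in E:\ell(f(x,z_1))>c-\delta\},\qquad A(u)=\{z\in C:\ell(f(u,z))\le c\text{ for all }\ell\in I\}.$$
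The map $A$ has closed graph. Each $A(u)$ contains $B(u)\cap C\ne\emptyset$, and it is convex by Lemma 2.1(ii).

By (11), $\ell(f(x,\cdot))<c$ on $O$ for $\ell\notin I$. Hence $A(x)\cap O=D$. In particular $I\ne\emptyset$, since otherwise $O=D$ would be both open and closed in $C$. By (10) and (11),
$$\ell(f(x',z))>c\qquad(\ell\in I,\ z\in O).\tag{12}$$

Let $T$ be the intersection of all superlevel intersections that contain both $x$ and $x'$. It is connected, being a directed intersection of compact connected sets. For $u\in T$, Lemma 2.1(ii) gives
$$\ell(f(u,z))\ge\min\{\ell(f(x,z)),\ell(f(x',z))\}\qquad(\ell\in E,\ z\in Z_0).$$
Together with (12), this yields $A(u)\cap O\subset A(x)\cap O=D$. So the convex set $A(u)$ lies in exactly one of the disjoint compact sets $D$ and $C\setminus O$. Since $A$ has closed graph, this splits $T$ into two disjoint closed sets. The first contains $x$, and the second contains $x'$ by (12). This contradicts the connectedness of $T$. □

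**Remark 3.2** Each part of Theorem 3.3 contains [10, Corollary 3.1]. That corollary also assumes that $\operatorname{Min}_Wf(x_0,Z_0)\subset Q$ for some $x_0$. By (3), this extra assumption is not needed there to obtain (2) from (H). Theorem 3.2 is stated under Ferro's condition (H) alone, and we do not know whether such an example can satisfy the extra assumption as well. We also leave open the exact threshold for non-simplicial cones, and the case in which neither $X_0$ nor $Z_0$ is convex.

**Remark 3.3** We have worked with single-valued mappings because the set-valued inequality in [10, Theorem 3.1] does not hold as stated. Let $X_0$ be a point, $Z_0=[0,1]$, $S=\mathbb R^2_+$ and
$$F(z)=\{(z+s,\,1-z+s):0\le s\le z\}.$$
This mapping is continuous and compact-valued, and it is affine with respect to Minkowski sums. Its max-min set is the segment from $(0,1)$ to $(1,0)$, which contains $F(0)$. Hence conditions (i)–(vi) of that theorem hold. However, $\operatorname{Max}_WF(z)=\{(2z,1)\}$, so the min-max set is $\{(0,1)\}$, and $(1,0)\notin(0,1)+S$.
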